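\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IB}{\mathcal{I}_\mathcal{B}}
\newcommand{\IW}{\mathcal{I}_\mathcal{W}}
\newcommand{\Hil}{\mathcal{H}}

\title{A Short Proof of the Regret Bound for\\ Bayesian Optimization of Nested Grey-Box Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Xu, Jiang, Svetozarevic and Jones for the optimistic minimization of a nested \emph{grey-box} function, and give it a short proof from first principles. The two Gaussian process results that the original analysis imports are both derived from one Gram--Schmidt orthogonalization. Its Gram determinant controls the sum of the posterior variances, and Bessel's inequality reduces the confidence band to a scalar estimate. No covariance operator, matrix inversion identity or vector-valued concentration inequality is needed. The dependence on the Lipschitz constants improves, and the guarantees for the constrained case follow in a few lines.
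\end{abstract}

\section{Introduction}
We study the minimization of a function computed by a chain of elementary steps, some known (\emph{white-box}) and some accessible only through noisy queries (\emph{black-box}). Xu et al.~\cite{xu} proposed an optimistic algorithm for this problem. Their main theorem bounds its cumulative regret, with probability at least $1-\delta$, by
\begin{equation}\label{eq:target}
R_T\le\sum_{i\in\IB}2A_i\beta_{i,T}\sqrt{(T+2)\gamma_{i,T}}
=\mathcal O\Big(\sum_{i\in\IB}A_i\gamma_{i,T}\sqrt T\Big),
\end{equation}
in notation recalled below. Most of the work behind this bound lies in two results quoted from~\cite{cg}:
\begin{itemize}
\item a confidence band valid under adaptive sampling, which rests on a self-normalized inequality for martingales in a Hilbert space;
\item a bound on the sum of the posterior standard deviations at the queried points.
\end{itemize}
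We prove \eqref{eq:target} together with these two inputs. The contributions are the following.
\begin{itemize}
\item One orthogonalization (Lem.~\ref{lem:gs}) replaces the linear algebra behind both results, starting directly from the formulas that define the posterior. The deepest outside fact in the whole proof is Ville's maximal inequality.
\item The factors $1+2L_j$ in the constants $A_i$ are reduced to $1+L_j$.
\item We identify two slips in the printed statement of~\cite{xu}, and show by example that each has to be corrected (Remarks~\ref{rem:box} and~\ref{rem:A}). In both places we adopt the reading that the original proof uses.
\end{itemize}

\section{Related work}
The model, the algorithm and the plan of combining optimism with Lipschitz error propagation are due to~\cite{xu}. Our Lem.~\ref{lem:prop} is their propagation argument with its case distinction and a factor $2$ removed. Regret bounds for other network models appear in~\cite{li,sussex}. The bound on the variance sum through a log-determinant is that of~\cite{srinivas}.

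The usual route to the confidence band~\cite{ay,cg,whitehouse} rewrites the posterior through the operator $V_t=\lambda I+\sum_\tau k(s^\tau,\cdot)\otimes k(s^\tau,\cdot)$. It splits the error into bias and noise, bounds the noise in the $V_t^{-1}$-norm by the method of mixtures, and translates back to kernel matrices. The most direct version we know is that of Maran and Szepesv\'ari~\cite[Lem.~C.2]{maran}, who use rank-one updates of the inverse and the determinant, followed by a scalar Gaussian average. We use the same scalar average. Flynn and Reeb~\cite{flynn} avoid the split by a $t$-dimensional mixture and Lagrangian duality, and the radius obtained in our proof of Lem.~\ref{lem:band} is theirs.

Lem.~\ref{lem:gs} also has antecedents. Treating noise as extra Hilbert space coordinates is standard~\cite[Sec.~3.4]{kanagawa}, and orthogonalizing observations is the innovations method~\cite{kailath}. The inequality in the lemma could be assembled from an error bound of Golomb--Weinberger type~\cite{gw,lahr} and the ridge regression identity of~\cite{zk}. Thus the inequalities of Sec.~\ref{sec:gp} are known. What we offer is their derivation from a single use of Bessel's inequality, which delivers exactly the one-step terms that the scalar average controls. Tab.~\ref{tab} shows the machinery that this removes.

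\begin{table}[htbp]
\centering\small
\caption{Tools used to reach the confidence band needed for \eqref{eq:target}.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Route}&\textbf{Gaussian average}&\textbf{Operator $V_t$}&\textbf{Bias/noise split}\\\hline
\cite{cg}, as used in \cite{xu}&over a Gaussian process&yes&yes\\\hline
\cite{whitehouse}&finite-dimensional, then a limit&yes&yes\\\hline
\cite{flynn}&$t$-dimensional&yes&no (duality)\\\hline
\cite{maran}&scalar&yes&yes\\\hline
This paper&scalar&no&no\\\hline
\end{tabular}
\end{table}

\section{Grey-box modelling}
Given functions $\phi_i:\mathbb R^{n+i}\to\mathbb R$, $0\le i\le m-1$, the grey-box function $f$ is defined by
\begin{equation}\label{eq:chain}
s_0=x,\qquad z_{i+1}=\phi_i(s_i),\qquad s_{i+1}=(s_i,z_{i+1}),\qquad f(x)=z_m .
\end{equation}
The indices are partitioned into $\IW$, for which $\phi_i$ is known, and $\IB$, for which it is not. We call the $s_i$ and $z$ in \eqref{eq:chain} the \emph{true} states and intermediate variables of $x$. For an arbitrary $\bar z\in\mathbb R^m$ we write $\bar s_i=(x,\bar z_1,\dots,\bar z_i)$.

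\section{Problem formulation}
The task is to minimize $f$ over $\mathcal X\subset\mathbb R^n$. The assumptions are those of~\cite{xu}, regrouped.

\begin{assumption}\label{as:first}
$\mathcal X$ is compact. There are constants $C_1,\dots,C_m>0$ such that the true states of every $x\in\mathcal X$ satisfy $s_i\in\mathcal S_i:=\mathcal X\times\prod_{j\le i}[-C_j,C_j]$.
\end{assumption}
\begin{assumption}
For $i\in\IB$, $\phi_i$ has norm at most $B_i\le C_{i+1}$ in the reproducing kernel Hilbert space $\Hil_{k_i}$ of a positive semidefinite kernel with $k_i(s,s)\le1$ for all $s$.
\end{assumption}
\begin{assumption}
For every $i$ and all $s,s'\in\mathcal S_i$, $|\phi_i(s)-\phi_i(s')|\le L_i\|s-s'\|_1$.
\end{assumption}
\begin{assumption}\label{as:last}
Each $\phi_i$, $i\in\IB$, can be queried on its own. A query at $s$ returns $\phi_i(s)+\xi$, where $\xi$ is independent of the past and $\mathbb E\exp(\eta\xi)\le\exp(\eta^2\sigma^2/2)$ for all $\eta\in\mathbb R$.
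\end{assumption}

Then $f$ is continuous on $\mathcal X$ and has a minimizer $x^*$. The regret of the points $x^1,\dots,x^T$ is $R_T=\sum_{t=1}^T(f(x^t)-f(x^*))$. Throughout, $T\ge1$ and $\delta\in(0,1)$ are fixed, and $\lambda=1+2/T$.

\section{Learning the black-box functions}\label{sec:gp}
Fix $i\in\IB$ and drop it from the notation for the moment. Given observations $y_\tau=\phi(s^\tau)+\xi_\tau$, let $K_t=(k(s^\tau,s^{\tau'}))_{\tau,\tau'\le t}$ and $\mathbf k_t(s)=(k(s^\tau,s))_{\tau\le t}$. The posterior mean and variance are
\begin{equation}\label{eq:post}
\mu_t(s)=\mathbf k_t(s)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad
\sigma_t^2(s)=k(s,s)-\mathbf k_t(s)^\top(K_t+\lambda I)^{-1}\mathbf k_t(s),
\end{equation}
with $\mu_0=0$ and $\sigma_0^2(s)=k(s,s)$. The maximum information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+K_t/\lambda)$ over all choices of $t$ points of $\mathcal S$, with repetitions allowed as usual, and $\gamma_0=0$. We abbreviate
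\[
d_\tau=\phi(s^\tau)-\mu_{\tau-1}(s^\tau),\qquad
v_\tau=\frac{\sigma_{\tau-1}^2(s^\tau)}{\lambda}\in[0,1],\qquad
\Delta_\tau=\xi_\tau^2-\frac{(\xi_\tau+d_\tau)^2}{1+v_\tau}.
\]
The first lemma is deterministic.

\begin{lemma}[Orthogonalization]\label{lem:gs}
For any points $s^1,\dots,s^t,s$ and any real numbers $\xi_1,\dots,\xi_t$,
\begin{subequations}
\begin{align}
\det(I+K_t/\lambda)&=\prod_{\tau\le t}(1+v_\tau),\label{eq:det}\\
(\phi(s)-\mu_t(s))^2&\le\Big(B^2+\frac1\lambda\sum_{\tau\le t}\Delta_\tau\Big)\sigma_t^2(s).\label{eq:err}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Adjoin to $\Hil_k$ vectors $e_1,\dots,e_t$ of squared norm $\lambda$, orthogonal to $\Hil_k$ and to each other. Set
\[
a_\tau=k(s^\tau,\cdot)+e_\tau,\qquad \theta=\phi+\frac1\lambda\sum_{\tau\le t}\xi_\tau e_\tau .
\]
Then $\langle a_\tau,\theta\rangle=y_\tau$ and $\langle a_\tau,k(s,\cdot)\rangle=k(s^\tau,s)$, and the Gram matrix of $a_1,\dots,a_j$ is $K_j+\lambda I$. So the component of $k(s,\cdot)$ orthogonal to $a_1,\dots,a_j$ is $r_j(s)=k(s,\cdot)-\sum_{\tau\le j}c_\tau a_\tau$, where $c=(K_j+\lambda I)^{-1}\mathbf k_j(s)$. The definitions \eqref{eq:post} now read
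\[
\|r_j(s)\|^2=\langle r_j(s),k(s,\cdot)\rangle=\sigma_j^2(s),\qquad
\langle r_j(s),\theta\rangle=\phi(s)-\mu_j(s).
\]
Since $e_\tau$ is orthogonal to $\Hil_k$ and to $a_1,\dots,a_{\tau-1}$, the Gram--Schmidt process turns $a_1,\dots,a_t,k(s,\cdot)$ into the orthogonal family $q_1,\dots,q_t,r_t(s)$, where
\[
q_\tau=r_{\tau-1}(s^\tau)+e_\tau,\qquad \|q_\tau\|^2=\lambda(1+v_\tau),\qquad \langle q_\tau,\theta\rangle=d_\tau+\xi_\tau .
\]
The Gram determinant of $a_1,\dots,a_t$ is $\prod_\tau\|q_\tau\|^2$, which gives \eqref{eq:det}. If $r_t(s)=0$, both sides of \eqref{eq:err} vanish. Otherwise \eqref{eq:err} is a rearrangement of Bessel's inequality,
\[
\sum_{\tau\le t}\frac{(\xi_\tau+d_\tau)^2}{\lambda(1+v_\tau)}+\frac{(\phi(s)-\mu_t(s))^2}{\sigma_t^2(s)}
\le\|\theta\|^2\le B^2+\frac1\lambda\sum_{\tau\le t}\xi_\tau^2 .\qedhere
\]
\end{proof}

We restore the index $i$. The confidence bounds of~\cite{xu} are
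\begin{gather*}
l_{i,t}=\max\{\mu_{i,t-1}-\beta_{i,t}\sigma_{i,t-1},\,-B_i\},\qquad
u_{i,t}=\min\{\mu_{i,t-1}+\beta_{i,t}\sigma_{i,t-1},\,B_i\},\\
\beta_{i,t}=B_i+\sigma\sqrt{2\big(\gamma_{i,t-1}+1+\ln(m/\delta)\big)} .
\end{gather*}
By \eqref{eq:det}, appending a point cannot decrease the determinant. Hence $\gamma_{i,t}$ and $\beta_{i,t}$ are nondecreasing in $t$.

The next proof uses Ville's inequality~\cite{ville}: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge b)\le1/b$ for every $b>0$.

\begin{lemma}[Confidence Band]\label{lem:band}
Let Assumptions~\ref{as:first}--\ref{as:last} hold. Suppose that each $\phi_i$, $i\in\IB$, is queried once per step, at a point of $\mathcal S_i$ determined by the past. With probability at least $1-\delta$,
\begin{equation}\label{eq:band}
l_{i,t}(s)\le\phi_i(s)\le u_{i,t}(s)\qquad\text{for all }i\in\IB,\ 1\le t\le T,\ s\in\mathcal S_i .
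\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and drop it again. Suppose $\sigma>0$, and let $p$ be the density of $\mathcal N(0,\sigma^2)$. Condition on the steps before $\tau$, which fixes $d_\tau$ and $v_\tau$. By Assumption~\ref{as:last}, for every $w\in\mathbb R$,
\[
\mathbb E\,\frac{p(\xi_\tau+w)}{p(\xi_\tau)}=\mathbb E\exp\Big(-\frac{w\xi_\tau}{\sigma^2}-\frac{w^2}{2\sigma^2}\Big)\le1 .
\]
Average this over $w\sim\mathcal N(d_\tau,\sigma^2v_\tau)$. Since Gaussian variances add, the numerator becomes the density of $\mathcal N(0,\sigma^2(1+v_\tau))$ at $\xi_\tau+d_\tau$. The ratio becomes
\[
Y_\tau=(1+v_\tau)^{-1/2}\exp\big(\Delta_\tau/(2\sigma^2)\big),
\]
which therefore has conditional mean at most $1$. Ville's inequality for $M_t=Y_1\cdots Y_t$ shows that, with probability at least $1-\delta/m$, for all $t\le T$,
\[
\sum_{\tau\le t}\Delta_\tau\le\sigma^2\sum_{\tau\le t}\ln(1+v_\tau)+2\sigma^2\ln(m/\delta)\le2\sigma^2\big(\gamma_t+\ln(m/\delta)\big),
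\]
where the second inequality is \eqref{eq:det}. If $\sigma=0$, this holds almost surely, because $\xi_\tau=0$ and so $\Delta_\tau\le0$.

As $\lambda\ge1$, the bracket in \eqref{eq:err} is then at most $\beta_{t+1}^2$. The truncation at $\pm B$ is valid because $|\phi(s)|\le B\sqrt{k(s,s)}\le B$. A union bound over the at most $m$ indices in $\IB$ finishes the proof.
\end{proof}

\section{Algorithm}
Call a pair $(x,\bar z)\in\mathcal X\times\mathbb R^m$ \emph{plausible} at step $t$ if $\bar s_i\in\mathcal S_i$ for all $i\le m-1$, and
\[
l_{i,t}(\bar s_i)\le\bar z_{i+1}\le u_{i,t}(\bar s_i)\quad(i\in\IB),\qquad
\bar z_{i+1}=\phi_i(\bar s_i)\quad(i\in\IW).
\]

\begin{algorithm}[htbp]
\caption{Optimistic grey-box optimization~\cite{xu}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Choose a plausible pair $(x^t,\bar z^t)$ with the smallest $\bar z_m^t$, and incur the cost $f(x^t)$.
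\STATE For each $i\in\IB$, query $\phi_i$ at $\bar s_i^t=(x^t,\bar z^t_1,\dots,\bar z^t_i)$ and update \eqref{eq:post}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in~\cite{xu}, an oracle is assumed to return the minimizer, measurably in the data. If no pair is plausible, the algorithm reports this and queries fixed default points of the $\mathcal S_i$.

\begin{remark}\label{rem:box}
The algorithm displayed in~\cite{xu} omits the condition $\bar s_i\in\mathcal S_i$. The analysis there relies on it, since the confidence bounds are defined, and the Lipschitz property is assumed, only on $\mathcal S_i$. Whenever the unrestricted minimizers satisfy the condition, they are valid choices in Alg.~\ref{alg}. When they do not, the regret can be linear (Sec.~\ref{sec:ex1}).
\end{remark}

\section{Analysis}
Define the weights
\[
W_{m-1}=1,\qquad W_i=L_{m-1}\prod_{j=i+1}^{m-2}(1+L_j)\quad(0\le i\le m-2).
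\]
They bound the effect of a local error on the output.

\begin{lemma}[Error Propagation]\label{lem:prop}
Let Assumptions~\ref{as:first}--\ref{as:last} hold, let $\bar s_i\in\mathcal S_i$ for all $i\le m-1$, and put $\epsilon_i=|\phi_i(\bar s_i)-\bar z_{i+1}|$. Then $|f(x)-\bar z_m|\le\sum_{i=0}^{m-1}W_i\epsilon_i$.
\end{lemma}
\begin{proof}
Let $D_i=\|s_i-\bar s_i\|_1$, where $s_i$ is the true state of $x$. Then $D_0=0$ and
\[
D_{i+1}-D_i=|\phi_i(s_i)-\bar z_{i+1}|\le L_iD_i+\epsilon_i .
\]
Iterating gives $D_{m-1}\le\sum_{i\le m-2}\epsilon_i\prod_{j=i+1}^{m-2}(1+L_j)$. Insert this into the case $i=m-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:first}--\ref{as:last} hold. With probability at least $1-\delta$, Alg.~\ref{alg} satisfies
\[
R_T\le U_T:=\sum_{i\in\IB}4W_i\beta_{i,T}\sqrt{(T+2)\gamma_{i,T}} ,
\]
and consequently $\min_{t\le T}f(x^t)-f(x^*)\le U_T/T$.
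\end{theorem}
\begin{proof}
Work on the event \eqref{eq:band}. There $x^*$ with its true intermediate variables is plausible at every step, so $\bar z^t_m\le f(x^*)$. Writing $v_{i,t}=\sigma_{i,t-1}^2(\bar s_i^t)/\lambda$, we obtain
\begin{subequations}\label{eq:sum}
\begin{align}
R_T\le\sum_{t=1}^T|f(x^t)-\bar z_m^t|
&\le\sum_{i\in\IB}2W_i\beta_{i,T}\sum_{t=1}^T\sqrt{\lambda v_{i,t}}\label{eq:s1}\\
&\le\sum_{i\in\IB}2W_i\beta_{i,T}\Big(2\lambda T\sum_{t=1}^T\ln(1+v_{i,t})\Big)^{1/2}\label{eq:s2}\\
&\le U_T.\label{eq:s3}
\end{align}
\end{subequations}
The second inequality in \eqref{eq:s1} is Lem.~\ref{lem:prop}. Indeed $\epsilon_i=0$ for $i\in\IW$, while for $i\in\IB$ both $\phi_i(\bar s_i^t)$ and $\bar z^t_{i+1}$ lie in $[l_{i,t}(\bar s_i^t),u_{i,t}(\bar s_i^t)]$, whose length is at most $2\beta_{i,T}\sqrt{\lambda v_{i,t}}$. Inequality \eqref{eq:s2} uses Cauchy--Schwarz and $v\le2\ln(1+v)$ on $[0,1]$. Inequality \eqref{eq:s3} uses \eqref{eq:det} and $\lambda T=T+2$.
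\end{proof}

\begin{remark}\label{rem:A}
Thm.~\ref{thm:main} implies \eqref{eq:target}. In~\cite{xu}, $A_i$ is the coefficient of $\beta_{i,t}\sigma_{i,t-1}$ in the bound on $|z_m-\bar z_m|$ obtained by solving the recursion $|z_{i+1}-\bar z_{i+1}|\le2L_iD_i+2\beta_{i,t}\sigma_{i,t-1}$, whose last term is present only for $i\in\IB$. This gives $A_{m-1}=2=2W_{m-1}$ and, for $i\le m-2$,
\[
A_i=2\sum_{j=1}^{m-1-i}2^j\sum_{i<k_1<\dots<k_j=m-1}L_{k_1}\cdots L_{k_j}
=4L_{m-1}\prod_{j=i+1}^{m-2}(1+2L_j)\ge4W_i .
\]
The formula printed in~\cite{xu} abbreviates the inner sum of products to $\prod_{i<k_1<\dots<k_j=m-1}L_{k_j}$, and it is an empty sum for $i=m-1$. Sec.~\ref{sec:ex2} shows that it cannot be taken literally.
\end{remark}

\section{Extension to the Constrained Case}
Now impose $g_\ell(x)\le0$ for $1\le\ell\le N$, where each $g_\ell$ is a grey-box function satisfying Assumptions~\ref{as:first}--\ref{as:last}. The constrained algorithm of~\cite{xu} selects $x^t$ together with one plausible vector of intermediate variables for each $h\in\{f,g_1,\dots,g_N\}$. Write $\bar h^t$ for the last entry of that vector. The selection minimizes $\bar f^t$ subject to $\bar g^t_\ell\le0$ for all $\ell$, and the queries are made as in Alg.~\ref{alg}. If there is no admissible selection, infeasibility is reported.

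In $\ln(m/\delta)$, we let $m$ count the elementary functions of all the chains. Then \eqref{eq:band} holds for all of them on one event of probability at least $1-\delta$. Let $U_T^h$ be the quantity $U_T$ for the chain of $h$. After its first inequality, \eqref{eq:sum} uses plausibility but not optimality. So on this event, if infeasibility is not reported,
\begin{equation}\label{eq:h}
\sum_{t=1}^T|h(x^t)-\bar h^t|\le U_T^h\qquad\text{for every }h .
\end{equation}

\begin{theorem}
The following hold with probability at least $1-\delta$.
\begin{enumerate}
\item If the problem is feasible, with solution $x^*$, then infeasibility is never reported, and
\[
\sum_{t=1}^T[f(x^t)-f(x^*)]^+\le U^f_T,\qquad\sum_{t=1}^T[g_\ell(x^t)]^+\le U_T^{g_\ell}\quad(1\le\ell\le N).
\]
Moreover, some $t\le T$ satisfies $[f(x^t)-f(x^*)]^++\sum_\ell[g_\ell(x^t)]^+\le\frac1T\sum_hU_T^h$.
\item If $\min_{\mathcal X}g_\ell>U_T^{g_\ell}/T$ for some $\ell$, then infeasibility is reported within $T$ steps.
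\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, $x^*$ with its true intermediate variables is always admissible. Thus $\bar f^t\le f(x^*)$ and $\bar g_\ell^t\le0$, and \eqref{eq:h} bounds the two sums. Adding the bounds and averaging over $t$ gives the last claim. In the second case, a run without a report would give $T\min_{\mathcal X}g_\ell\le\sum_t(g_\ell(x^t)-\bar g_\ell^t)\le U_T^{g_\ell}$, a contradiction.
\end{proof}

\section{Discussion on Special Cases}
The following instances justify Remarks~\ref{rem:box} and~\ref{rem:A}; they play no part in the proofs. Take $\mathcal X=[0,1]$, $m=3$, $\IB=\{0\}$, $\phi_0\equiv0$, $k_0\equiv1$ and $B_0=\sigma=1$, with noise identically zero. Then $\mu_{0,t}=0$, $\sigma_{0,t}^2=\lambda/(\lambda+t)$ and $\gamma_{0,t}=\frac12\ln(1+t/\lambda)$. At step $t\le T$ the band for $\bar z_1$ is $[-\rho_t,\rho_t]$ with $T^{-1/2}\le\rho_t\le1$. The bound \eqref{eq:target} is $\mathcal O(A_0\sqrt T\ln T)$.

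\subsection{States outside the boxes}\label{sec:ex1}
Let $\phi_1=1+z_1$. Let $\phi_2=x$ if $z_2\le1$, and $\phi_2=-x$ otherwise. Then $f(x)=x$, and the assumptions hold with all $C_j$ and $L_j$ equal to $1$. Without the condition $\bar s_2\in\mathcal S_2$, the smallest value of $\bar z_3$ is $-1$, attained only with $x=1$ and $\bar z_1>0$. Hence $R_T=T$.

\subsection{The literal form of the constants}\label{sec:ex2}
Let $\phi_1=2\sqrt T\,xz_1$ and $\phi_2=x+z_2$, with $C_1=C_3=1$ and $C_2=2\sqrt T$. Again $f(x)=x$. The algorithm minimizes $x(1+2\sqrt T\bar z_1)$, so it takes $\bar z_1=-\rho_t$ and $x=1$, and $R_T=T$. Since $L_2=1$ for every $T$, the constant $A_0$ cannot depend on $L_2$ alone, as the printed formula would have it.

Nor can $A_{m-1}$ vanish. Take $m=1$, the kernel $xx'$ on $[-1,1]$, and $\phi_0(x)=\pm x$. The first query is made without data, so it has regret at least $1$ for one of the two signs.

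\section{Conclusion}
The regret bound for nested grey-box optimization follows from one orthogonalization, one scalar Gaussian average and one linear recursion. The resulting proof imports no theorem on kernel bandits, gives smaller constants, and also yields the guarantees on constraint violation and infeasibility detection.

\begin{thebibliography}{99}\small
\bibitem{ay} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{cg} S.~R.~Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. \emph{ICML}, 2017. arXiv:1704.00445.
\bibitem{flynn} H.~Flynn and D.~Reeb. Tighter confidence bounds for sequential kernel regression. \emph{AISTATS}, 2025. arXiv:2403.12732.
\bibitem{gw} M.~Golomb and H.~F.~Weinberger. Optimal approximation and error bounds. In \emph{On Numerical Approximation}, University of Wisconsin Press, 1959.
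\bibitem{kailath} T.~Kailath. An innovations approach to least-squares estimation, Part I. \emph{IEEE Transactions on Automatic Control} 13, 1968.
\bibitem{kanagawa} M.~Kanagawa, P.~Hennig, D.~Sejdinovic and B.~K.~Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
\bibitem{lahr} A.~Lahr, A.~Scampicchio, J.~K\"ohler and M.~N.~Zeilinger. Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function. arXiv:2603.16481, 2026.
\bibitem{li} Z.~Li and J.~Scarlett. Regret bounds for noise-free cascaded kernelized bandits. arXiv:2211.05430, 2022.
\bibitem{maran} D.~Maran and C.~Szepesv\'ari. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~M.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010. arXiv:0912.3995.
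\bibitem{sussex} S.~Sussex, A.~Makarova and A.~Krause. Model-based causal Bayesian optimization. \emph{ICLR}, 2023. arXiv:2211.10257.
\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{whitehouse} J.~Whitehouse, Z.~S.~Wu and A.~Ramdas. On the sublinear regret of GP-UCB. \emph{NeurIPS}, 2023. arXiv:2307.07539.
\bibitem{xu} W.~Xu, Y.~Jiang, B.~Svetozarevic and C.~N.~Jones. Bayesian optimization of expensive nested grey-box functions. arXiv:2306.05150, 2023.
\bibitem{zk} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.
\end{thebibliography}
\end{document}
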